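\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\T}{\Theta}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}

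\title{Partitions of maximal compact subgroups by control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an open semigroup $S$ of a connected noncompact semisimple Lie group $G$, with finite center and having a complexification. We ask when the control sets of $S$ fill a maximal compact subgroup $K$. We prove that their union can be dense only if the flag type $\T$ of $S$ is one of those for which the Bruhat order of $W_\T\backslash W$ is a lattice. Conversely, each of these flag types belongs to an open connected semigroup whose control sets form a partition of $K$, except possibly when $\T$ omits the long simple root of a factor of type $G_2$, a case that we leave open. For the flag types that we realize, we also find all possible stabilizers in $M/M_0$ of an invariant control set. It follows that a simple $G$ has a proper open semigroup whose control sets cover $K$ if and only if its restricted root system is neither $F_4$ nor $E_8$.

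\medskip
\noindent\textbf{Keywords:} Control sets, semisimple Lie groups, maximal compact subgroups, semigroups, Bruhat lattices

\noindent\textbf{MSC Classification:} 22E46, 22F30, 93B05
\end{abstract}

\section{Introduction}

This paper is about how much of a maximal compact subgroup can be occupied by the control sets of a semigroup. Let $G=KAN$ be a connected noncompact semisimple Lie group, with finite center and having a complexification. An open semigroup $S\subset G$ acts on $K\simeq G/AN$ and on the maximal flag manifold $\F\simeq K/M$. Its control sets on $\F$ are labelled by the Weyl group $W$, and their number and order are determined by a set $\T(S)$ of simple roots, the flag type of $S$ (see \cite{sm93,smt,sm98}). On $K$, the invariant control sets of connected semigroups were described in \cite{sms}. Patr\~ao and dos Santos \cite{ps} described all control sets on $K$, for every open semigroup, and counted them by means of $\T(S)$ and a subgroup $C(S)$ of $C=M/M_0$. They studied the order of these sets in \cite{ps2}. In Example 3.27 of \cite{ps}, which concerns the matrices of $\mathrm{Sl}(2,\R)$ with positive entries, four control sets are found, and the list is seen to be complete because they form a partition of $\mathrm{SO}(2)$. We ask for which pairs $(\T(S),C(S))$ such a partition can happen.

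Our first main result is an obstruction. If the union of the control sets is dense in $K$, then $\T(S)$ is of \emph{lattice type}: it omits at most one root of each component of the Dynkin diagram, and this root belongs to a short list (see Definition \ref{def:lattice} and Theorem \ref{thm:obstruction}). Nothing is assumed about $S$ besides being open. The second main result is a converse. If $\T$ is of lattice type and contains the long simple root of each component of type $G_2$, then every pair $(\T,\Lambda)$ allowed by an elementary inclusion is realized by a semigroup whose control sets form a partition of $K$ (see Theorem \ref{thm:existence}). This answers the question for all groups without factors of type $G_2$. For each of the two simple Lie algebras of type $G_2$, one flag type remains undecided. The third main result has no such exception: a simple $G$ has a proper open semigroup whose control sets cover $K$ if and only if its restricted root system is neither $F_4$ nor $E_8$ (see Theorem \ref{thm:simple}). In types $F_4$ and $E_8$, an open semigroup is the whole group as soon as the fixed points of its elements are dense in $\F$. For these types, this strengthens the theorem that a semigroup transitive on $\F$ is the whole group \cite{sm93,smt}.

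The list in Definition \ref{def:lattice} is Proctor's list of the quotients $W_\T\backslash W$ whose Bruhat order is a lattice \cite{proctor} (see also \cite{stembridge}). We have not found it connected with control sets before. When the flag manifold of type $\T$ is a symmetric $R$-space, the required semigroup is essentially an Ol'shanskii semigroup, and the density of its control sets follows quickly from known results on symmetric subgroups \cite{nagano,matsuki,rossmann,ho}. The work in the converse lies in the other cases, where we use height functions on polar spaces. The dual of a subset of a flag manifold and the use of compression semigroups come from San Martin's theory of maximal semigroups \cite{sm01}.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation, collects the facts about control sets that we need and proves a lemma on root systems. Section \ref{sec:main} contains the main results. We prove the obstruction in Subsection \ref{sub:obstruction}. In Subsection \ref{sub:traps} we reduce the converse to the existence of certain compact subsets of a flag manifold, which we call complete traps. These are constructed in Subsections \ref{sub:symmetric} and \ref{sub:polar}, and the classification is assembled in Subsection \ref{sub:class}. We finish with examples in the special linear and symplectic groups.

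\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is as in the Introduction and $\g$ is its Lie algebra. The general references for this section are \cite{dkv} (Subsection \ref{sub:flags}) and \cite{ps,smt,sm98} (Subsection \ref{sub:control}).

\subsection{Flag manifolds}\label{sub:flags}

Fix a Cartan involution $\theta$, with decomposition $\g=\fk\oplus\fs$, a maximal abelian subspace $\fa\subset\fs$ and a Weyl chamber $\fa^+$. Roots are restricted roots. We write $\Sigma$ for the set of simple roots and $r_\alpha\in W$ for the reflection in $\alpha$. Let $M$ be the centralizer of $\fa$ in $K$, $M_0$ its identity component and $C=M/M_0$. Let $P=MAN$, with Lie algebra $\fp$, and let $b_0$ be the origin of $\F=G/P$. Elements of $W$ are identified with representatives in $K$.

Given $\T\subset\Sigma$, choose $H\in\cl\fa^+$ such that $\T=\{\alpha\in\Sigma:\alpha(H)=0\}$, and put $h^t=\exp(tH)$. The centralizers of $H$ in $W$ and $K$ are denoted by $W_\T$ and $K_\T$. With $K_\T^0$ the identity component of $K_\T$, we set
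\[
C_\T=(M\cap K_\T^0)/M_0\subset C.
\]
Let $P_\T\supset P$ and $P_\T^-$ be the opposite parabolic subgroups defined by $H$, with unipotent radicals $N_\T$ and $N_\T^-$. The origins of $\F_\T=G/P_\T$ and $\F_\T^-=G/P_\T^-$ are $x_0$ and $y_0$.

Points $x\in\F_\T$ and $y\in\F_\T^-$ are \emph{opposite} if $(x,y)=(gx_0,gy_0)$ for some $g\in G$. In this case
\[
h^t_{x,y}=gh^tg^{-1}
\]
depends only on $(x,y)$. The points opposite to $y_0$ form the open cell $\sigma=N_\T^-x_0$. On $\sigma$, the flow $h^t$ converges to $x_0$ as $t\to+\infty$, uniformly on compact sets. Likewise $h^{-t}y\to y_0$ if $y$ is opposite to $x_0$. The preimage of $\sigma$ in $G/AN$ is diffeomorphic to $N_\T^-\times K_\T$.

\subsection{Semigroups and control sets}\label{sub:control}

Let $S\subset G$ be an open semigroup, acting on $K$ or on a flag manifold. If $x$ is fixed by some element of $S$, the set
\[
D=\{x': x'\in\cl(Sx)\text{ and }x\in\cl(Sx')\}
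\]
is a \emph{control set}. Its \emph{transitivity set} $D_0$ consists of the points of $D$ fixed by some element of $S$. The set $D_0$ is open and dense in $D$, and $D_0\subset Sx$ for all $x\in D_0$. Distinct control sets are disjoint, so they cover the space if and only if they form a partition of it. A control set $D$ is \emph{invariant} if $SD\subset D$. It is then closed, and equal to $\cl(Sx)$ for all $x\in D$.

After a conjugation, we may assume that $S$ meets $\exp\fa^+$. The next result is due to San Martin and Tonelli \cite{sm93,smt} (see also \cite{sm98}).

\begin{proposition}\label{prop:smt}
The control sets on $\F$ are the sets $\CC(w)$, $w\in W$, where $\CC(w)_0$ consists of the points $gwb_0$ such that $S$ meets $g\exp(\fa^+)g^{-1}$. The only invariant one is $\CC(1)$. There is $\T(S)\subset\Sigma$ such that, with $W(S)=W_{\T(S)}$:
\begin{enumerate}
\item $\CC(w)=\CC(w')$ if and only if $W(S)w=W(S)w'$.
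\item Let $\alpha\in\Sigma$. If a fiber of $\pi_\alpha:\F\to\F_{\{\alpha\}}$ meets $\CC(w)_0$ and $\CC(w')_0$, then $\CC(w')$ is $\CC(w)$ or $\CC(wr_\alpha)$.
\item $K_{\T(S)}b_0\subset\CC(1)$.
\item If $G$ is simple and $\T(S)=\Sigma$, then $S=G$.
\end{enumerate}
\end{proposition}

We denote by $\RR(S)$ the union of the sets $\CC(w)_0$. It is the open set of points of $\F$ fixed by some element of $S$. The following facts are in \cite{ps}, Propositions 3.1, 3.2 and 3.5 and Theorems 3.6 and 3.25.

\begin{proposition}\label{prop:ps}
Let $\pi:K\to\F$ be the canonical projection.
\begin{enumerate}
\item The union of the transitivity sets on $K$ is $\pi^{-1}(\RR(S))$.
\item The control set $\D$ containing $1\in K$ is invariant. The sets $\D m$, $m\in M$, are invariant control sets and their union is $\pi^{-1}(\CC(1))$. Moreover, $\D m=\D$ for $m\in M_0$.
\item Let $C(S)\subset C$ be the stabilizer of $\D$, so that $C(S)=(\D\cap M)/M_0$. The number of control sets on $K$ is $[C:C(S)]\,[W:W(S)]$.
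\end{enumerate}
\end{proposition}

By item 1, the union of the control sets is dense in $K$ if and only if $\RR(S)$ is dense in $\F$.

\begin{lemma}\label{lem:basic}
For every open semigroup $S$ the following hold.
\begin{enumerate}
\item $C_{\T(S)}\subset C(S)$.
\item If $1\in\cl S$ and $\RR(S)$ is dense, then the control sets form a partition of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The connected set $K^0_{\T(S)}$ lies in $\pi^{-1}(\CC(1))$, which is a finite disjoint union of closed sets $\D m$. Hence it lies in $\D$, and item 1 follows.

For item 2, let $k\in K$. For each neighborhood $V$ of $1\in G$, the set $(V\cap S)k$ is open and nonempty, so it meets some transitivity set. As there are finitely many of them, a single one, say $\D'_0$, works for all $V$. Choose $k'\in\D'_0\cap Sk$. Then $k\in\cl\D'_0\subset\cl(Sk')$, and therefore $k\in\D'$.
\end{proof}

\subsection{Subsets of lattice type}

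We number the simple roots as in Bourbaki, and call two of them \emph{adjacent} if they are joined in the Dynkin diagram.

\begin{definition}\label{def:lattice}
A subset $\T\subset\Sigma$ is of \emph{lattice type} if, in each component of the Dynkin diagram, it omits either no root or exactly one root, taken from the following table.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c}
$A_n$ & $B_n,C_n,BC_n$ & $D_n$ & $E_6$ & $E_7$ & $G_2$ & $F_4,E_8$\\ \hline
any & $\alpha_1,\alpha_n$ & $\alpha_1,\alpha_{n-1},\alpha_n$ & $\alpha_1,\alpha_6$ & $\alpha_7$ & any & none
\end{tabular}
\end{center}
\end{definition}

Proctor's theorem \cite{proctor} explains the name, but will not be used. We need only the next lemma, which is of the same nature as the arguments of \cite{proctor,stembridge}.

\begin{lemma}\label{lem:roots}
If $\T$ is not of lattice type, then some element of $WH$ is positive on two adjacent simple roots.
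\end{lemma}

\begin{proof}
It suffices to prove the conclusion in a subdiagram, using the Weyl group of that subdiagram. Suppose first that $\T$ omits two roots of one component. Then there is a path $\beta_0,\dots,\beta_k$ in the diagram such that $H$ is positive at its ends and zero in between. If $k=1$ we are done. Otherwise $r_{\beta_0}H$ has the same property for the path $\beta_1,\dots,\beta_k$, and we use induction.

We may now assume that the diagram is connected and that a single root is omitted. Suppose that it is not an end of the diagram, and that the type is $B_n$, $C_n$, $BC_n$ or $D_n$. In the usual coordinates, $H$ is proportional to $(1,\dots,1,0,\dots,0)$, with at least two ones and one zero. This has a conjugate $(1,0,-1,\dots)$, which is positive on $\alpha_1$ and $\alpha_2$. In types $E$ and $F$, every root which is not an end has the same property in a subdiagram of type $B$, $C$ or $D$.

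Using $E_6\subset E_7\subset E_8$, we are left with $\alpha_2$ in $E_6$, $\alpha_1$ in $E_7$, $\alpha_8$ in $E_8$ and the two ends of $F_4$. In these cases $H$ is proportional to a root, after identifying $\fa$ with its dual. This root is conjugate to $\alpha+\beta$, for two adjacent simple roots $\alpha$, $\beta$ of equal length, and $\alpha+\beta$ has positive inner product with both.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{An obstruction in rank two}\label{sub:obstruction}

In this subsection we show that, when $\RR(S)$ is dense, two adjacent reflections cannot generate a group that acts freely on an orbit of labels. The idea is that the boundary between two neighboring control sets would be locally invariant under two different minimal parabolic subgroups, and hence under the larger group that they generate.

\begin{proposition}\label{prop:ranktwo}
Suppose that $\RR(S)$ is dense in $\F$. Let $\alpha,\beta$ be adjacent simple roots and $W'=\langle r_\alpha,r_\beta\rangle$. Then $w^{-1}W(S)w\cap W'\neq\{1\}$ for every $w\in W$.
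\end{proposition}

\begin{proof}
Assume that the intersection is trivial for some $w$. Then the control sets $\CC(wu)$, $u\in W'$, are pairwise distinct. Let $u_0$ be the longest element of $W'$, of length $\ell$, and put
\[
v=r_\alpha u_0,\qquad \alpha'=v^{-1}\alpha=-u_0\alpha\in\{\alpha,\beta\}.
\]
Then $v$ has length $\ell-1$ and $vr_{\alpha'}=u_0$. Let $1=v_0,v_1,\dots,v_{\ell-1}=v$ be the initial segments of a reduced word for $v$. The set
\[
G'=\{g\in G: gv_ib_0\in\RR(S)\text{ for all }i\}
\]
is open and dense in $G$. Two consecutive points $gv_ib_0$ lie in one fiber of $\pi_\alpha$ or $\pi_\beta$. Applying item 2 of Proposition \ref{prop:smt} repeatedly, we get, for $g\in G'$ and $u\in W'$,
\begin{equation}\label{eq:gallery}
gb_0\in\CC(wu)_0\ \Longrightarrow\ gvb_0\in\CC(wuu')_0\ \text{ for some }u'\in W'\setminus\{u_0\},
\end{equation}
because $u'$ is a product of at most $\ell-1$ simple reflections.

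Consider the open set
\[
Y=\{g\in G:\pi_\alpha(gb_0)\in\pi_\alpha(\CC(w)_0)\text{ and }\pi_{\alpha'}(gvb_0)\in\pi_{\alpha'}(\CC(wv)_0)\},
\]
which contains $w$. Let $G(\alpha)$ be the connected subgroup generated by the root spaces $\g_{\pm\alpha}$. It fixes $\pi_\alpha(b_0)$ and $\pi_{\alpha'}(vb_0)$, so $YG(\alpha)=Y$. For $g\in Y\cap G'$, item 2 of Proposition \ref{prop:smt} gives
\[
gb_0\in\CC(w)_0\cup\CC(wr_\alpha)_0,\qquad gvb_0\in\CC(wv)_0\cup\CC(wu_0)_0.
\]
By (\ref{eq:gallery}) with $u=1$, the combination of $\CC(w)_0$ with $\CC(wu_0)_0$ is impossible. By (\ref{eq:gallery}) with $u=r_\alpha$, so is that of $\CC(wr_\alpha)_0$ with $\CC(wv)_0$. Hence the open sets
\[
\{g\in Y:gb_0\in\CC(w)_0\}\quad\text{and}\quad\{g\in Y:gvb_0\in\CC(wv)_0\}
\]
agree on $G'$, and so have the same closure $E$ in $Y$. Since orbit maps are open,
\[
E=\{g\in Y:gb_0\in\cl\CC(w)\}=\{g\in Y:gvb_0\in\cl\CC(wv)\}.
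\]
The two descriptions show that
\begin{equation}\label{eq:invariance}
g\in E,\quad p\in P\cup vPv^{-1},\quad gp\in Y\ \Longrightarrow\ gp\in E.
\end{equation}

The subalgebra generated by $\fp$ and $\Ad(v)\fp$ contains $\fp$, so it is a standard parabolic subalgebra. It contains the root space of $v(-u_0\beta)=-r_\alpha\beta$. As $\alpha$ and $\beta$ are adjacent, $\alpha$ appears in this negative root, and so the subalgebra contains $\g_{-\alpha}$. Let $Q\supset G(\alpha)$ be the corresponding connected subgroup. By the local form of Chow's theorem (see \cite{jurdjevic}), every element of $Q$ close enough to $1$ is a product of elements of $P\cup vPv^{-1}$ whose partial products lie in any prescribed neighborhood of $1$. Together with (\ref{eq:invariance}), this shows that $\{q\in G(\alpha):wq\in E\}$ is open in $G(\alpha)$. It is also closed and contains $1$, so it is all of $G(\alpha)$.

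But $G(\alpha)$ contains a representative of $r_\alpha$. Hence $wr_\alpha b_0\in\cl\CC(w)$. This is absurd, since $wr_\alpha b_0$ lies in the open set $\CC(wr_\alpha)_0$, which is disjoint from $\CC(w)$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:obstruction}
Let $S\subset G$ be an open semigroup. If the union of its control sets is dense in $K$, then $\T(S)$ is of lattice type.
\end{theorem}

\begin{proof}
Let $H$ correspond to $\T=\T(S)$. If $\T$ is not of lattice type, Lemma \ref{lem:roots} gives $w$ such that $w^{-1}H$ is positive on adjacent simple roots $\alpha$, $\beta$. No nontrivial element of $\langle r_\alpha,r_\beta\rangle$ fixes $w^{-1}H$. Since the stabilizer of $w^{-1}H$ is $w^{-1}W(S)w$, this contradicts Proposition \ref{prop:ranktwo}.
\end{proof}

\subsection{Semigroups defined by traps}\label{sub:traps}

In this subsection we fix $\T$ and $H$, and reduce the construction of partitions to a question about subsets of $\F_\T$.

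\begin{definition}\label{def:trap}
A \emph{trap} is a compact $M$-invariant set $X$ such that $x_0\in X\subset\sigma$ and $h^tX\subset\inte X$ for all $t>0$. Its \emph{dual} $X^*$ is the open set of points of $\F^-_\T$ opposite to every point of $X$. The trap is \emph{complete} if the points of $\F$ fixed by some flow $h^t_{x,y}$, with $(x,y)\in\inte X\times X^*$, form a dense set.
\end{definition}

\begin{proposition}\label{prop:trap}
Suppose that $\F_\T$ contains a complete trap, and let $\Lambda$ be a subgroup with $C_\T\subset\Lambda\subset C$. There is an open semigroup $S$, with $\T(S)=\T$ and $C(S)=\Lambda$, whose control sets form a partition of $K$. If $\Lambda=C_\T$, then $S$ can be taken connected.
\end{proposition}

\begin{proof}
The set $S_X=\{g\in G:gX\subset\inte X\}$ is an open semigroup containing $h^t$ for all $t>0$. Let $S^0$ be the connected component of $S_X$ that contains these elements. Then $S^0S^0$ is connected and meets $S^0$, so $S^0$ is an open semigroup. It is normalized by $M$ and has $1$ in its closure.

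We claim that $\RR(S^0)$ is dense. If $(x,y)\in\inte X\times X^*$, then $h^t_{x,y}$ contracts $X$ uniformly to $x$. Hence $h^t_{x,y}\in S_X$ for all $t\geq t_0$, where $t_0$ can be chosen locally constant in $(x,y)$. The component of $S_X$ containing these elements is therefore a locally constant function of $(x,y)$. Now $\inte X$ is connected, since $h^t$ moves each of its points to $x_0$ without leaving it. Similarly $X^*$ is connected, by means of $h^{-t}$. So this component is always $S^0$, and the claim follows from completeness.

Let $M_\Lambda$ be the preimage of $\Lambda$ in $M$. Put $S=S^0$ if $\Lambda=C_\T$, and $S=S^0M_\Lambda$ otherwise. This is an open semigroup with $S^0\subset S\subset S_X$. By Lemma \ref{lem:basic}, its control sets form a partition of $K$.

Since $S$ contains a neighborhood of $\exp H$, it meets $\exp(w\fa^+)$ for every $w\in W_\T$. For such $w$, the point $wb_0$ lies in both $\CC(1)_0$ and $\CC(w)_0$. Thus $W_\T\subset W(S)$. Conversely, if $w\in W(S)$, then $wb_0\in\CC(1)=\cl(Sb_0)$, so $wx_0\in X$. The only point of $\sigma$ fixed by $h^t$ is $x_0$, whence $w\in W_\T$. This shows that $\T(S)=\T$.

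Finally, consider $\D=\cl(S\cdot1)\subset K$. It lies over $X$, hence in the preimage $N_\T^-\times K_\T$ of $\sigma$. For $m\in M_\Lambda$, the set $S^0\cdot m$ is connected and contains $m$. So $\D$ lies in the union of the components of $N_\T^-\times K_\T$ that meet $M_\Lambda$. It follows that
\[
\D\cap M\subset (K_\T^0M_\Lambda)\cap M=M_\Lambda,
\]
that is, $C(S)\subset\Lambda$. The reverse inclusion follows from Lemma \ref{lem:basic} if $S=S^0$. In the other case it holds because $m=(\exp(H)m)\cdot1\in\D$ for all $m\in M_\Lambda$.
\end{proof}

Traps depend only on the adjoint group, which is a product of simple groups. A product of complete traps is a complete trap, and a point is a complete trap if $H=0$. So in the next two subsections we assume that $G$ is simple and that $\T$ omits one root. We are free to rescale $H$ and to replace $G$ by a locally isomorphic linear group.

\subsection{Symmetric spaces and the quadric of \boldmath$G_2$}\label{sub:symmetric}

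Suppose first that every root takes the value $0$ or $\pm1$ on $H$, so that $\F_\T$ is a symmetric $R$-space. Let $\tau$ be the involution of $\g$ which equals $\theta$ on the centralizer of $H$, and $-\theta$ on the other eigenspaces of $\operatorname{ad}H$. Let $G^\tau$ be the connected subgroup with Lie algebra the fixed points of $\tau$. Identify $\sigma$ with the Lie algebra of $N_\T^-$, on which $h^t$ acts by the scalar $e^{-t}$. We use two known facts.
\begin{enumerate}
\item[(a)] The orbit $\Omega=G^\tau x_0$ is a bounded convex open subset of $\sigma$ (see \cite{nagano} and \cite{ho}, Section 5.1).
\item[(b)] The group $G^\tau$ has finitely many orbits on $\F$. Since $\tau=-1$ on $\fa$, the open ones are the orbits $G^\tau wb_0$, $w\in W$ (see \cite{matsuki,rossmann}).
\end{enumerate}

\begin{proposition}\label{prop:nagano}
If the roots take only the values $0,\pm1$ on $H$, then $X=\cl\Omega$ is a complete trap.
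\end{proposition}

\begin{proof}
The group $M$ normalizes $G^\tau$ and fixes $x_0$, so $X$ is a trap by (a). If $l\in G^\tau$, then $lX=X$, and hence $(lx_0,ly_0)\in\inte X\times X^*$. The corresponding flow $lh^tl^{-1}$ fixes the points $lwb_0$. As $l$ and $w$ vary, these points form a dense set by (b).
\end{proof}

\begin{proposition}\label{prop:g2}
If the root system is $G_2$ and $\T$ consists of the long simple root, then $\F_\T$ contains a complete trap.
\end{proposition}

\begin{proof}
Here $\g$ is the split or the complex form of $G_2$. Its seven-dimensional representation preserves a symmetric bilinear form $B$, and embeds $G$ in $\hat G=\mathrm{SO}(3,4)_0$ or $\mathrm{SO}(7,\CC)$. We mark the objects of $\hat G$ with a hat. The weights are distinct and totally ordered, so we may assume that $K\subset\hat K$, $M\subset\hat M$, $A\subset\hat A$ and $N\subset\hat N$. In a basis of weight vectors $e_1,\dots,e_7$,
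\[
H=\mathrm{diag}(2,1,1,0,-1,-1,-2),
\]
and we take $\hat H=\mathrm{diag}(1,0,\dots,0,-1)$. For both groups, $\F_\T$ and $\F_\T^-$ are the quadric of isotropic lines, with $x_0=[e_1]$ and $y_0=[e_7]$. Opposite means not orthogonal. The groups $N$ and $\hat N$ both have six orbits on the quadric, so their orbits coincide.

Let $X=\cl\Omega$ be the trap given by Proposition \ref{prop:nagano} for $(\hat G,\hat H)$. The cell $\sigma$ is identified with the span of $e_2,\dots,e_6$, and $\Omega$ is the Lie ball or its real form. That is, $\Omega$ is a ball centered at the origin for the norm
\[
\|z\|=\max\{|B(z,\xi)|:\ \xi\in\sigma,\ B(\xi,\xi)=0,\ |\xi|=1\}.
\]
On $\sigma$ we have $h^t=e^{-2t}g_t$, where $g_t$ preserves $B$ and $|g_t^{-1}\xi|\leq e^t|\xi|$ for $t\geq0$. Hence $\|h^tz\|\leq e^{-t}\|z\|$, and $X$ is also a trap for $(G,H)$.

Consider the $k\in G$ such that the orbit $\hat G^\tau k\hat b_0$ is open in $\hat\F$. This is an analytic rank condition which holds at $k=1$, so it holds on a dense set. For such $k$, write $k\hat b_0=l\hat w\hat b_0$ with $l\in\hat G^\tau$ and $\hat w\in\hat W$, and put
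\[
(x,y)=(lx_0,ly_0)\in\inte X\times X^*.
\]
The lines $\hat w^{-1}x_0$ and $\hat w^{-1}y_0$ have opposite nonzero weights, so they are $wx_0$ and $wy_0$ for some $w\in W$. Since $k^{-1}l\in\hat P\hat w^{-1}$, we get
\[
k^{-1}x\in Nwx_0\quad\text{and}\quad k^{-1}y\in Nwy_0.
\]
Now $N=(N\cap wN_\T w^{-1})(N\cap wP_\T^-w^{-1})$. The first factor therefore is transitive on $Nwy_0$, and it fixes $wx_0$. So $N$ is transitive on $Nwx_0\times Nwy_0$, and $(x,y)=knw(x_0,y_0)$ for some $n\in N$. Thus $h^t_{x,y}\in kPk^{-1}$ fixes $kb_0$, which proves completeness.
\end{proof}

\subsection{Polar spaces}\label{sub:polar}

In this subsection the root system is $B_n$, $C_n$ or $BC_n$, with $n\geq1$. Choose coordinates on $\fa$ in which $W$ is the group of signed permutations and $\fa^+=\{t_1>\dots>t_n>0\}$. Let $\omega_k=(1,\dots,1,0,\dots,0)$, with $k$ ones. The orbit $\OO_k=\Ad(K)\omega_k\subset\fs$ is identified with the flag manifold defined by $\omega_k$.

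By \cite{tits}, Chapter 7, the elements of $\OO_k$ are the singular subspaces of rank $k$ of a polar space, and $\F$ is the set of chains $U_1\subset\dots\subset U_n$ of such subspaces. Elements of $\OO_1$ are called \emph{points}, and two subspaces are \emph{incident} if one contains the other. Two points are opposite if and only if no singular subspace contains both. Two maximal singular subspaces are opposite if and only if they are disjoint. For $n=2$ the polar space is a generalized quadrangle, and a change of coordinates interchanges its points and lines.

Let $H$ be one of $\omega_1,\omega_n$ and let $\omega$ be the other. We leave aside the case $\g=\fe_{7(-25)}$, $H=\omega_3$, which is covered by Proposition \ref{prop:nagano} since the root system is then $C_3$. Write $\OO_H=\F_\T=\F_\T^-$ and $\OO_\omega$ for the two orbits, so that $x_0=H$ and $y_0=-H$. For a singular subspace $c$, let $F(c)$ be the set of elements of $\OO_\omega$ incident to $c$. Then $F(gc)=gF(c)$ for $g\in G$, and
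\begin{equation}\label{eq:opposite}
x,y\in\OO_H\text{ are opposite if and only if }F(x)\cap F(y)=\emptyset.
\end{equation}
The set $F(c)$ is also the subset of $\OO_\omega$ where $\langle c,\cdot\rangle$ is maximal.

Consider the height function $\phi=\langle H,\cdot\rangle$ on $\OO_\omega$. For a suitable metric, $h^t$ is the gradient flow of $\phi$ (see \cite{dkv}). The critical values $\langle H,w\omega\rangle$ are nonzero, so
\begin{equation}\label{eq:gradient}
\phi(\xi)\geq0\ \Longrightarrow\ \phi(h^t\xi)>0\ \text{ for all }t>0.
\end{equation}
We say that $c$ is \emph{positive} if $\phi>0$ on $F(c)$, and \emph{negative} if $\phi<0$ on $F(c)$. The key to completeness is the following extension property.
\begin{enumerate}
\item[(E)] Every positive singular subspace is incident to a positive element of $\OO_H$.
\end{enumerate}
Since $-H\in\Ad(K)H$, property (E) implies the same statement for negative subspaces. It is trivial for $n=1$.

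We begin with the classical algebras. Each of them is given by a space $V$ over $\K=\R$, $\CC$ or $\mathbb{H}$, with a positive inner product $(\cdot,\cdot)$ linear in the second variable, and a form $(Jv,v')$. Here $J$ is an isometry with $J^2=\epsilon=\pm1$, which is either linear or, if $\K=\CC$, conjugate linear. The singular subspaces are the isotropic subspaces, that is, those with $U\perp JU$. Writing $p_U$ for the orthogonal projection, $U$ corresponds to $p_U-p_{JU}\in\fs$. The inner product of $\fs$ is the real trace form.

The next lemma is a version of Krein's theorem on the extension of symmetric contractions \cite{krein}. We derive it from Parrott's theorem \cite{parrott}: if one block row and one block column of a $2\times2$ block matrix are prescribed compatibly, both of norm at most $\rho$, then the matrix can be completed with norm at most $\rho$.

\begin{lemma}\label{lem:classicaln}
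If $\g$ is classical and $H=\omega_n$, then {\rm(E)} holds.
\end{lemma}

\begin{proof}
Write $H=p_E-p_{JE}$, with $E$ maximal isotropic, and let $q(v)=|p_Ev|^2-|p_{JE}v|^2$. On the line of an isotropic unit vector $u$ we have $\phi=2q(u)$. So we must extend an isotropic subspace $U$, on which $q$ is positive definite, to a maximal one with the same property.

Suppose first that $V=E\oplus JE$. Then $U$ is the graph of a linear map $R_0:E_0\to JE$, with $E_0\subset E$ and $\|R_0\|<1$. Put $B(v,v')=\re(Jv,v')$. For a real linear map $R:E\to JE$, define $R^\dagger:E\to JE$ by $B(v,R^\dagger v')=-B(Rv,v')$. The operation $\dagger$ is an involution that preserves norms and $\K$-linearity. The graph of a $\K$-linear $R$ is isotropic if and only if $R=R^\dagger$. The conditions
\[
R|_{E_0}=R_0\quad\text{and}\quad R^\dagger|_{E_0}=R_0
\]
prescribe a block column and a block row of $R$, each of norm $\|R_0\|$. They are compatible because $U$ is isotropic. By Parrott's theorem they have a real linear solution of norm $\|R_0\|$. Averaging the maps $v\mapsto R(v\lambda)\lambda^{-1}$ over the unit scalars $\lambda$, we may take it $\K$-linear. The graph of $(R+R^\dagger)/2$ is then the required subspace.

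In general, let $V_0=(E\oplus JE)^\perp$ and consider
\[
\hat V=V\oplus V_0,\qquad \hat J=J\oplus(-J),\qquad \hat E=E\oplus\{(z,z):z\in V_0\}.
\]
Then $\hat V=\hat E\oplus\hat J\hat E$ is an orthogonal sum, and the corresponding form $\hat q$ restricts to $q$ on $V$. By the first case, $U$ lies in an isotropic subspace $\hat L$ of dimension $n+\dim V_0$ on which $\hat q$ is positive definite. The subspace $\hat L\cap V$ has dimension at least $n$, and so is the required one.
\end{proof}

\begin{lemma}\label{lem:classical1}
If $\g$ is classical and $H=\omega_1$, then {\rm(E)} holds.
\end{lemma}

\begin{proof}
Write $H=p_e-p_f$, with $e$ an isotropic unit vector and $f=Je$. On a maximal isotropic subspace $L$ we have $\phi(L)=2(|p_Le|^2-|p_Lf|^2)$. If $J$ is linear, let $T=\{z\in\K:\bar z=\epsilon z\}$. If $J$ is conjugate linear, let $T=\CC$ for $\epsilon=1$ and $T=0$ for $\epsilon=-1$. For an isotropic subspace $U$, put
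\[
a_U=|p_Ue|^2,\qquad d_U=|p_Uf|^2,
\]
and let $\zeta_U$ be the orthogonal projection of $(p_Ue,p_Uf)\in\K$ onto $T$. We claim that $U$ is positive if and only if
\begin{equation}\label{eq:criterion}
a_U>d_U\quad\text{and}\quad a_U+d_U+\sqrt{(a_U-d_U)^2+4|\zeta_U|^2}>1.
\end{equation}

Let $e'$ and $f'=Je'$ be the projections of $e$ and $f$ onto $V'=(U\oplus JU)^\perp$. From $p_{JU}e=\epsilon Jp_Uf$, $p_{JU}f=Jp_Ue$ and $(e,f)=0$ we obtain
\[
|e'|^2=|f'|^2=1-a_U-d_U,\qquad (e',f')=-2\zeta_U.
\]
The operator $e'e'^*-f'f'^*$ on $V'$ is Hermitian, has rank at most two and anticommutes with $J$. So it is zero or of the form $\mu(p_{u'}-p_{Ju'})$, with $u'$ isotropic and $\mu>0$. In the first case put $\mu=0$. The trace of its square gives
\[
\mu^2=(1-a_U-d_U)^2-4|\zeta_U|^2.
\]
The maximal isotropic subspaces containing $U$ are the sums $U\oplus L'$, with $L'$ maximal isotropic in $V'$. Hence the minimum of $\phi/2$ on $F(U)$ is $a_U-d_U-\mu$, attained when $Ju'\in L'$. This minimum is positive exactly when (\ref{eq:criterion}) holds, which proves the claim.

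Now let $U$ be positive. We look for a line $u\subset U$ that satisfies (\ref{eq:criterion}). If $\zeta_U=0$, then $a_U>1/2$, and the line $u$ spanned by $p_Ue$ has $a_u=a_U$ and $d_u\leq d_U$, as required. Otherwise let
\[
\iota=\bar\zeta_U/|\zeta_U|\in T,\qquad v_\vartheta=e\cos\vartheta+f\iota\sin\vartheta.
\]
For every isotropic subspace $U'$,
\begin{equation}\label{eq:angle}
2|p_{U'}v_\vartheta|^2=a_{U'}+d_{U'}+(a_{U'}-d_{U'})\cos2\vartheta+2\re(\zeta_{U'}\iota)\sin2\vartheta.
\end{equation}
For $U'=U$, this function of $\vartheta\in[0,\pi)$ has a unique maximum point $\vartheta_0$. We have $0<\vartheta_0<\pi/4$, and the maximum is greater than $1$ by (\ref{eq:criterion}). Let $u$ be the line spanned by $p_Uv_{\vartheta_0}$. Then
\[
|p_uv_{\vartheta_0}|=|p_Uv_{\vartheta_0}|>|p_Uv_{\pi/2-\vartheta_0}|\geq|p_uv_{\pi/2-\vartheta_0}|.
\]
By (\ref{eq:angle}) for $U'=u$, this means that $(a_u-d_u)\cos2\vartheta_0>0$, so $a_u>d_u$. Finally, (\ref{eq:angle}) gives
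\[
1<2|p_uv_{\vartheta_0}|^2\leq a_u+d_u+\sqrt{(a_u-d_u)^2+4|\zeta_u|^2}.
\]
Therefore $u$ is positive.
\end{proof}

The exceptional algebras with $n\geq2$ are $\fe_{6(-14)}$, with $n=2$, and $\fe_{7(-25)}$, with $n=3$. Both are Hermitian, and we reduce them to classical Hermitian algebras.

We recall the dictionary from \cite{loos}. For a simple Hermitian algebra, $\fs$ is a simple positive Hermitian Jordan triple system, on which $\fk$ acts faithfully as the algebra of derivations. In the coordinates where the long roots are $\pm2t_i$, the orbit $\OO_k$ is the set of tripotents of rank $k$, and incidence is the usual order of tripotents. Put
\[
\nu(z)=\max_{\xi\in\OO_\omega}\langle z,\xi\rangle.
\]
Up to a constant, $\nu(z)$ is the sum of the singular values of $z$ if $H=\omega_1$, and the largest singular value if $H=\omega_n$. The derivative of $\nu(c-tH)$ at $t=0^+$ is $-\min_{F(c)}\phi$, and $\nu$ is convex. Hence
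\begin{equation}\label{eq:nu}
c\text{ is positive if and only if }\nu(c-tH)<\nu(c)\text{ for all small }t>0.
\end{equation}

\begin{lemma}\label{lem:exceptional}
Property {\rm(E)} holds for $\fe_{6(-14)}$ with $H=\omega_1$ or $\omega_2$, and for $\fe_{7(-25)}$ with $H=\omega_1$.
\end{lemma}

\begin{proof}
We first note that an exceptional simple triple system is not generated by a minimal tripotent and one other tripotent. For $\fe_{6(-14)}$, we have $\dim K=46$, while $\OO_1$ and $\OO_2$ have dimensions $21$ and $24$. For $\fe_{7(-25)}$, we have $\dim K=79$, while $\OO_1,\OO_2,\OO_3$ have dimensions $33$, $42$ and $27$. In all cases $\dim\OO_1+\dim\OO_k<\dim K$. So the two tripotents are annihilated by a nonzero derivation, whose kernel is a proper subtriple.

Now let $e\in\OO_1$ and let $z$ be a tripotent. The subtriple that they generate is an orthogonal sum of simple ideals, and $e$ lies in one of them, say $Z$. Write $z=z'+z''$, where $z'\in Z$ and $z''$ is orthogonal to $Z$ in the triple sense. Since $Z$ is generated by $e$ and $z'$, it is classical. The inner automorphisms of $Z$ are transitive on its tripotents of each rank, and they extend to elements of $\Ad(K)$ fixing $z''$. In particular, the minimal tripotents of $Z$ are conjugate to $e$. So the nonzero singular values of an element of $Z$ are the same in $Z$ and in $\fs$. By Lemmas \ref{lem:classicaln} and \ref{lem:classical1}, property (E) holds in $Z$ for both choices of $H$.

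Suppose that $H=\omega_1$ and that $c$ is positive. Apply the above to $e=H$ and $z=c$. Since
\[
\nu(c-tH)=\nu(c'-tH)+\nu(c''),
\]
the tripotent $c'$ is nonzero and positive in $Z$, by (\ref{eq:nu}). So there is a minimal tripotent $x\leq c'\leq c$ which is positive in $Z$. By (\ref{eq:nu}) it is positive in $\fs$.

Suppose that $\g=\fe_{6(-14)}$, $H=\omega_2$ and $c$ is positive. If $c\in\OO_2$ there is nothing to prove. If $c\in\OO_1$, apply the above to $e=c$ and $z=H$. The tripotent $H'$ is maximal in $Z$, because $H$ is maximal in $\fs$. Normalize $\nu$ so that it is $1$ on nonzero tripotents. Then $\nu(c-tH')\leq\nu(c-tH)<1$ for small $t>0$. By (E) in $Z$, there is a maximal tripotent $x'\geq c$ of $Z$ with $\nu(x'-tH')<1$ for small $t>0$. The tripotent $x=x'+H''\geq c$ is conjugate to $H'+H''=H$, and
\[
\nu(x-tH)\leq\max\{\nu(x'-tH'),1-t\}<1.
\]
So $x$ is a positive element of $\OO_H$ incident to $c$.
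\end{proof}

\begin{proposition}\label{prop:polar}
The set $X=\{x\in\OO_H:\phi\geq0\text{ on }F(x)\}$ is a complete trap.
\end{proposition}

\begin{proof}
The set $X$ is compact, $M$-invariant and contains $x_0$. Positive elements of $\OO_H$ lie in $\inte X$. Negative ones lie in $X^*$, by (\ref{eq:opposite}). Since $y_0$ is negative, $X\subset\sigma$, and so $X$ is a trap by (\ref{eq:gradient}). It remains to find, for a dense set of chains $U_1\subset\dots\subset U_n$, a positive $x$ and a negative $y$ in $\OO_H$ such that $h^t_{x,y}$ fixes the chain. By the three lemmas, (E) is available in all cases.

Suppose that $H=\omega_1$. By (\ref{eq:gradient}), the minimum of $\phi$ on $F(h^tU_j)$ vanishes for at most one $t$, and so does the maximum. We may therefore assume that neither the minimum nor the maximum of $\phi$ on any $F(U_j)$ is zero. In particular $\phi(U_n)\neq0$. We treat the case $\phi(U_n)>0$; the other is symmetric, with the roles of $x$ and $y$ exchanged.

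Let $k$ be the least index such that $U_k$ is positive. By (E), there is a positive point $x\in U_k$. If $k=1$, put $y=y_0$. If $k>1$, then $U_{k-1}$ lies in a maximal singular subspace $L$ with $\phi(L)<0$, and (E) gives a negative point $y\in L$. The flow $h^t_{x,y}$ fixes every singular subspace that contains $x$ or $y$, because $h^t$ lies in every minimal parabolic subgroup contained in $P_\T$ or in $P_\T^-$. So it fixes $U_j$ for $j\geq k$. For $j<k$, the spans of $U_j\cup\{x\}$ and $U_j\cup\{y\}$ are singular, being contained in $U_k$ and $L$. As $x$ and $y$ are opposite, these spans are distinct and have rank $j+1$. Their intersection is $U_j$, which is therefore fixed as well.

If $n=2$ and $H=\omega_2$, we apply the same argument to the dual quadrangle.

In the remaining cases $\g$ is classical and $H=\omega_n$. The form $q$ of Lemma \ref{lem:classicaln} is nondegenerate on every $U_j$ for a dense set of chains, since this is an analytic condition which holds for the chains inside $E$. For such a chain, choose a $q$-orthogonal basis $u_1,\dots,u_n$ such that $u_1,\dots,u_j$ span $U_j$. Let $U^+$ and $U^-$ be spanned by the $u_j$ with $q(u_j)>0$ and $q(u_j)<0$, respectively. By (E), there are a positive $x\supset U^+$ and a negative $y\supset U^-$ in $\OO_H$. The flow $h^t_{x,y}$ acts by $e^t$ on $x$ and by $e^{-t}$ on $y$. So each $u_j$ is an eigenvector, and the chain is fixed.
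\end{proof}

\subsection{Classification}\label{sub:class}

We return to a semisimple group $G$. The second main result is the following converse of Theorem \ref{thm:obstruction} and item 1 of Lemma \ref{lem:basic}.

\begin{theorem}\label{thm:existence}
Let $\T\subset\Sigma$ be of lattice type, and assume that it contains the long simple root of every component of type $G_2$. Let $\Lambda$ be a subgroup with $C_\T\subset\Lambda\subset C$. Then there is an open semigroup $S$, with $\T(S)=\T$ and $C(S)=\Lambda$, whose control sets form a partition of $K$ into $[C:\Lambda]\,[W:W_\T]$ sets. If $\Lambda=C_\T$, then $S$ can be taken connected.
\end{theorem}

\begin{proof}
By Propositions \ref{prop:trap} and \ref{prop:ps}, it suffices to find a complete trap, and we may assume that $G$ is simple and $\T$ omits one root. In types $A_n$, $D_n$, $E_6$ and $E_7$, the roots in the table of Definition \ref{def:lattice} have coefficient one in the highest root, so Proposition \ref{prop:nagano} applies. The same holds for the last root of $C_n$, which includes the case left aside in Subsection \ref{sub:polar}. The other cases of types $B_n$, $C_n$ and $BC_n$ are given by Proposition \ref{prop:polar}, and type $G_2$ by Proposition \ref{prop:g2}.
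\end{proof}

\begin{corollary}\label{cor:pairs}
Suppose that the root system of $G$ has no component of type $G_2$. For $\T\subset\Sigma$ and a subgroup $\Lambda\subset C$, the following are equivalent.
\begin{enumerate}
\item Some open semigroup with $\T(S)=\T$ and $C(S)=\Lambda$ has control sets with dense union in $K$.
\item Some open semigroup with $\T(S)=\T$ and $C(S)=\Lambda$ has control sets forming a partition of $K$.
\item $\T$ is of lattice type and $C_\T\subset\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:obstruction} and \ref{thm:existence} with Lemma \ref{lem:basic}.
\end{proof}

For the split and the complex groups of type $G_2$, the flag type $\emptyset$ is excluded by Theorem \ref{thm:obstruction}, and the one consisting of the long simple root is realized by Theorem \ref{thm:existence}. We do not know whether the flag type consisting of the short simple root admits a dense union of control sets. This does not affect the third main result.

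\begin{theorem}\label{thm:simple}
If $G$ is simple, the following are equivalent.
\begin{enumerate}
\item There is a proper open semigroup whose control sets have dense union in $K$.
\item There is a proper open connected semigroup whose control sets form a partition of $K$.
\item The restricted root system of $G$ is neither $F_4$ nor $E_8$.
\end{enumerate}
Thus, if $\g$ is one of
\[
\mathfrak{f}_{4(4)},\quad \mathfrak{f}_4(\CC),\quad \fe_{6(2)},\quad \fe_{7(-5)},\quad \fe_{8(-24)},\quad \fe_{8(8)},\quad \fe_8(\CC),
\]
then an open semigroup which meets $gPg^{-1}$ for a dense set of $g\in G$ is equal to $G$.
\end{theorem}

\begin{proof}
In types $F_4$ and $E_8$, the only subset of lattice type is $\Sigma$. So item 1 implies item 3, by Theorem \ref{thm:obstruction} and item 4 of Proposition \ref{prop:smt}. Every other irreducible root system has a proper subset $\T$ to which Theorem \ref{thm:existence} applies, so item 3 implies item 2. Item 2 clearly implies item 1. For the last statement, the seven algebras are those with root system $F_4$ or $E_8$, and $S$ meets $gPg^{-1}$ if and only if $gb_0\in\RR(S)$.
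\end{proof}

\subsection{Examples}

\begin{example}
Let $G=\mathrm{Sl}(n,\R)$. The proper flag types of lattice type are the Grassmannians of $k$-planes, and for them $[C:C_\T]=2$. By Corollary \ref{cor:pairs}, the possible numbers of sets in a partition of $\mathrm{SO}(n)$ by the control sets of a proper open semigroup are exactly
\[
\binom nk\quad\text{and}\quad2\binom nk,\qquad 0<k<n.
\]

The semigroup $S$ of matrices with positive entries gives such a partition. Take a flag $V_1\subset\dots\subset V_n$, and let $V_k$ be its first subspace containing a nonzero vector with nonnegative entries. After moving the flag by an element of $S$ close to $1$, we may assume that $V_k$ contains a positive vector $x$. By Gordan's theorem of the alternative, some positive vector $y$ is orthogonal to $V_{k-1}$. The matrix $1+xy^T$ preserves the flag, and a multiple of it lies in $S$. So $\RR(S)$ is dense, and Lemma \ref{lem:basic} applies. In particular, the six control sets found in Example 3.28 of \cite{ps} form a partition of $\mathrm{SO}(3)$.
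\end{example}

\begin{example}
Let $S\subset\mathrm{Sl}(3,\R)$ be the semigroup of totally positive matrices. Its flag type is $\emptyset$, so its control sets must miss an open set. One such set can be seen directly. Let $x=(1,2,-1)$ and $y=(1,-1,-1)$, so that $\R x\subset y^\perp$ is a flag. If $g\in S$ fixes a nearby flag $\R x'\subset y'^\perp$, then $x'$ and $y'$ are eigenvectors of $g$ and $g^T$, each with one change of sign. By the theorem of Gantmacher and Krein \cite{gk}, both belong to the second eigenvalue, which is simple. Then they cannot be orthogonal, a contradiction.
\end{example}

\begin{example}
Let $G=\mathrm{Sp}(2n,\R)$, $n\geq2$, and $H=\omega_1$, so that $\F_\T$ is the projective space of $\R^{2n}$. Proposition \ref{prop:nagano} does not apply, because $N_\T$ is a Heisenberg group. In the notation of Lemma \ref{lem:classical1} we have $T=0$, and the trap of Proposition \ref{prop:polar} is the set of lines that make an angle of at most $\pi/4$ with $e$. Here $[W:W_\T]=2n$ and $[C:C_\T]=2$. So we obtain a partition of $K=\mathrm{U}(n)$ into $4n$ control sets of a connected semigroup, and another into $2n$ control sets of a disconnected one.
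\end{example}

\end{document}
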